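# THE IMPLICIT COMPLEMENTARITY PROBLEM WITH A CONVEX OBSTACLE: A CHARACTERIZATION OF UNIQUE SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $A$ be a square matrix and $m$ a mapping with convex components. We determine when the system
$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0$$
has exactly one solution for every $b$. This happens if and only if $A$ is nonsingular, the set $\{x: x\ge m(x)\}$ is nonempty, one positive pivot is available at each point of this set where a constraint is active, and finitely many sets which generalize the complementary cones are closed. No coercivity is assumed. If the components of $m$ are maxima of finitely many convex polynomials, closedness follows from the other conditions. The results are proved for a moving set $m(x)+K$, where $K$ is a polyhedron with nonempty interior and $m$ is convex relative to $K$. They contain Pang's existence and uniqueness theorem and, for such polyhedra, Robinson's coherent orientation theorem.

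**Key Words.** Implicit complementarity, existence and uniqueness, complementary cones, topological degree, convex polynomials.

## 1. INTRODUCTION

Let $A$ be an $n\times n$ matrix, let $b\in\mathbb R^n$, let $m:\mathbb R^n\to\mathbb R^n$, and put $f(x)=x-m(x)$. The implicit complementarity problem ICP$(A,b,m)$ asks for a vector $x$ with
$$Ax+b\ge0,\qquad f(x)\ge0,\qquad (Ax+b)^Tf(x)=0. \tag{1}$$
This is the case $K=\mathbb R^n_+$ of the quasi-variational inequality
$$f(x)\in K,\qquad (y-f(x))^T(Ax+b)\ge0\quad\text{for all }y\in K, \tag{2}$$
in which $K$ is a polyhedron. We are interested in conditions under which the solution exists and is unique for every $b$.

For $m=0$ the answer is classical. In (1), $A$ must be a P-matrix (Samelson, Thrall and Wesler [18]). In (2), the normal map of $A$ and $K$ must be coherently oriented (Robinson [16]; see Kuhn and Löwen [10] for related results on piecewise affine maps).

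For convex $m$, Pang [12, Theorem 3.9] proved that (1) is uniquely solvable for all $b$ under two hypotheses. The first, numbered (14a) there, is the nonsingularity of a family of matrices formed from all subgradients of $m$ on $\mathbb R^n$. The second, (14b), is the norm-coerciveness of $2^n$ mappings. Together they make an auxiliary mapping $G$ a homeomorphism. That approach goes back to Megiddo and Kojima [11], who characterized unique solvability of nonlinear complementarity problems under the addition of an arbitrary constant to the nonlinear mapping.

The later results known to us are of several kinds. Pang and Yao [14] studied problems such as (2) through a generalized normal equation. Kolstad and Mathiesen [9] and Dreves [4] obtained uniqueness by counting indices under boundedness assumptions. Wachsmuth [19] treated moving sets under strong monotonicity and a smallness condition on $m$. For polynomial data, Gowda [8] and Pham and Nguyen [15] proved existence, and in [8] unique solvability, under conditions on the leading terms or other boundedness hypotheses. Locally, a semismooth mapping is invertible when it is coherently oriented and has index $\pm1$ (Gowda [7]; Pang, Sun and Sun [13]).

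Here we give necessary and sufficient conditions, assuming only that $K$ has nonempty interior and that $m$ is convex relative to $K$. They concern the set $X=\{x:f(x)\in K\}$ alone. Besides the nonsingularity of $A$ and the nonemptiness of $X$, there are two.

- The local condition asks that, at each point of $X$ with an active constraint, *one* pivot be positive. It involves no derivatives, and it assumes neither local uniqueness nor an index.
- The global condition asks that the nonlinear complementary cones be *closed*. It follows from the other conditions when $m$ is of polynomial type, a class that includes piecewise linear convex mappings and maxima of convex polynomials.

In particular, for this class hypothesis (14b) can be deleted from Pang's theorem. For general convex $m$ the global condition cannot be dropped. Index counting is a standard device. What we add is that convexity of $X$ supplies the two facts which such a count ordinarily takes as hypotheses: that the local degree is one, and, given closedness, that the solutions stay bounded.

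Section 2 collects polyhedral facts and defines pivots and complementary cones. Section 3 treats first the local and then the global question, and ends with the main result, Theorem 3.8. Section 4 gives a determinantal test, derives the theorems of Robinson and Pang, and presents three examples.

## 2. PRELIMINARY DISCUSSION

### 2.1. Some Basic Facts

Throughout,
$$K=\{y: a_r^Ty\ge\beta_r,\ r=1,\dots,p\},\qquad a_r\neq0,$$
has nonempty interior. We assume that $m$ is *convex relative to $K$*, meaning that $m$ is locally Lipschitz and each $a_r^Tm$ is convex. For $K=\mathbb R^n_+$ this says that the components of $m$ are convex. Each $a_r^Tf$ is then concave, so $X$ is closed and convex.

Faces are nonempty, and $K$ is one of them. For a face $F$, let $N(F)$ be the cone generated by those $a_r$ whose constraints are active on all of $F$. Let $P_F$ be the orthogonal projector onto the subspace parallel to $F$, and let $Q_F=I-P_F$. A face $F'$ *covers* $F$ if $F$ is a facet of $F'$. In that case $e=e(F,F')$ denotes the unit vector which is parallel to $F'$, orthogonal to $F$, and points from $F$ into $F'$. Thus $P_{F'}=P_F+ee^T$.

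We use the following standard facts (see [5, Chapter 4] and [16]).

**(K1)** $N(F)$ contains no line and spans $\ker P_F$. A vector $v$ lies in $N(F)$ if and only if every point of $F$ minimizes $v^Ty$ over $K$. It lies in the relative interior $\operatorname{ri}N(F)$ if and only if $F$ is the whole set of minimizers.

**(K2)** The relative boundary of $N(F)$ is the union of the cones $N(F')$ with $F'$ covering $F$. For such an $F'$, the cone $N(F)$ lies in the half-space $\{v\in\ker P_F:e^Tv\ge0\}$ and coincides with it near each point of $\operatorname{ri}N(F')$.

**(K3)** On the open set $\operatorname{ri}F-\operatorname{ri}N(F)$, the Euclidean projector $\Pi_K$ agrees with the projector onto the affine hull of $F$.

**(K4)** There is a constant $\kappa$ such that, for any faces $F,F'$, each $d\in N(F)-N(F')$ can be written $d=v-v'$ with $v\in N(F)$, $v'\in N(F')$ and $\|v\|\le\kappa\|d\|$. (By Carathéodory's theorem, $d$ is a nonnegative combination of linearly independent generators.)

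We write $\deg(H,\Omega)$ for the Brouwer degree of $H$ on a bounded open set $\Omega$ at the value $0$. The *index* of an isolated zero is the degree on a small ball around it. The degree is additive, is invariant under homotopies and small perturbations which create no zero on $\partial\Omega$, and is nonzero only if $H$ has a zero in $\Omega$ [5, Section 2.1].

We say that $m$ is of *polynomial type* if $\mathbb R^n$ is covered by finitely many polyhedra, on each of which every $a_r^Tm$ is the maximum of finitely many polynomials convex on $\mathbb R^n$. In this case $X$ is a set of the kind considered in the next lemma. The argument is familiar from convex polynomial programming; see Belousov and Klatte [1].

**Lemma 2.1.** *Let $D$ be a finite union of sets, each defined by finitely many inequalities $\pi_j\le0$ with $\pi_j$ a convex polynomial. Let $P$ be linear. Then every bounded sequence in $P(D)$ is the image of a bounded sequence in $D$. In particular, $P(D)$ is closed.*

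**Proof.** It suffices to treat one nonempty set $D=\{\pi_j\le0\text{ for all }j\}$. We use induction on the number of inequalities.

Let $R$ be the intersection of $\ker P$ with the recession cone of $D$, and let $d\in R$. Each $\pi_j$ is bounded above on a ray of direction $d$, so it is nonincreasing on every line of that direction [17, Theorem 8.6]. A convex polynomial of one variable which is nonincreasing on $\mathbb R$ is affine. Its slope is the same on all these lines [17, Theorem 8.5]. Hence
$$\pi_j(y+td)=\pi_j(y)+c_j(d)\,t\quad\text{for all }y,t,\qquad c_j(d)\le0.$$

Suppose that some $d\in R$ has some $c_j(d)<0$. Delete all inequalities with $c_j(d)<0$. By induction we obtain a bounded sequence with the required image which satisfies the remaining inequalities. Adding one sufficiently large multiple of $d$ to all its terms puts it in $D$.

Otherwise $R$ is a subspace and $D+R=D$, so we may choose the preimages in $D\cap R^\perp$. If they were unbounded, a limit of their normalizations would be a unit vector in $R\cap R^\perp$. Q.E.D.

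### 2.2. Definition of Pivots and Complementary Cones

For $x\in X$, let $F(x)$ be the smallest face containing $f(x)$. By (K1), $x$ solves (2) if and only if $x\in X$ and $Ax+b\in N(F(x))$. Equivalently, $f(x)\in F$ and $Ax+b\in N(F)$ for some face $F$. The problem is therefore solvable exactly when $b$ lies in one of the sets
$$\Sigma(F)=\{v-Ax:\ f(x)\in F,\ v\in N(F)\}.$$
We call them the *complementary cones*, although in general they are neither convex nor conical.

Let $x\in X$, let $F=F(x)$, and let $F'$ cover $F$. Put
$$\Gamma=\{u\ne x:\ f(u)\in F',\ P_FA(u-x)=0\}.$$
The *pivot to $F'$ is positive at $x$* if $x$ is a limit point of $\Gamma$, and every $u\in\Gamma$ close enough to $x$ satisfies
$$f(u)\notin F\qquad\text{and}\qquad e^TA(u-x)>0.$$
Our local condition is the following.

**(Piv)** *At every $x\in X$ with $F(x)\ne K$, at least one pivot is positive.*

In problem (1), a pivot is the choice of an index $i$ with $f_i(x)=0$. One moves within $X$, keeping the other active $f_j$ at zero and keeping $(Ax)_j$ fixed for the inactive $j$. The pivot is positive if such motion is possible and necessarily increases both $f_i$ and $(Ax)_i$. If $m=0$ and $J$ is the support of $x$, this means that $A_{JJ}$ is nonsingular and the usual pivot element $A_{ii}-A_{iJ}A_{JJ}^{-1}A_{Ji}$ is positive.

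When $A$ is nonsingular we use the variables $z=Ax$ and $q=-b$. Put
$$g(z)=f(A^{-1}z),\qquad Z=g^{-1}(K),\qquad Z^+=g^{-1}(\operatorname{int}K),\qquad F_z=F(A^{-1}z).$$
The set $Z$ is convex and $Z^+$ is open. By concavity,
$$(1-\theta)z+\theta u\in Z^+\qquad\text{for }z\in Z^+,\ u\in Z,\ 0\le\theta<1. \tag{3}$$
The solution set becomes
$$S(q)=\{z\in Z:\ z-q\in N(F_z)\}.$$
In particular $q\in S(q)$ for every $q\in Z$. The set $S(q)$ is the zero set of
$$H_q(z)=g(z)-\Pi_K\big(g(z)-z+q\big),$$
which is the generalized normal mapping of [14].

A solution $z\in S(q)$ is *nondegenerate* if $z-q\in\operatorname{ri}N(F_z)$. Every $z\in Z$ is a nondegenerate solution for some $q$. For $z\in Z$ and $F=F_z$, define
$$h_z(u)=Q_F\big(g(u)-g(z)\big)+P_F(u-z).$$
It follows from (K3) that
$$H_q=h_z\ \text{ near }z,\quad\text{whenever }z\text{ is a nondegenerate point of }S(q). \tag{4}$$

The next lemma describes what happens when $q$ crosses the wall between two adjacent complementary cones.

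**Lemma 2.2.** *Let $A$ be nonsingular, let $z\in Z$, let $F=F_z$, and let $F'$ cover $F$. Fix $\nu\in\operatorname{ri}N(F')$ and put $q(t)=z-\nu+te$. The following hold for all $u\in Z$ near $z$ and all $t$ near $0$.*

*(a) If $u\in S(q(t))$, then $F_u\in\{F,F'\}$ and $P_F(u-z)=0$.*

*(b) Suppose $F_u=F'$ and $P_F(u-z)=0$. Then $u\in S(q(t))$ if and only if $e^T(u-z)=t$, and in that case $u$ is nondegenerate.*

*(c) We have $z\in S(q(t))$ if and only if $t\le0$. For $t<0$ this solution is nondegenerate.*

**Proof.** Inactive constraints remain inactive near $z$, so $F_u\supseteq F$. The vector
$$u-q(t)=\nu+(u-z)-te$$
is close to $\nu$. There are finitely many normal cones and they are closed, so any of them containing this vector also contains $\nu$. Thus $u\in S(q(t))$ gives $\nu\in N(F_u)$, and then $F_u\subseteq F'$ by (K1). Since $P_F$ annihilates $N(F_u)$, $\nu$ and $e$, we obtain (a).

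In (b), $P_{F'}(u-q(t))=(e^T(u-z)-t)e$. This must vanish at a solution. When it vanishes, $u-q(t)$ lies in the span of $N(F')$ and near $\nu$, hence in $\operatorname{ri}N(F')$.

Part (c) follows from (K2), because $z-q(t)=\nu-te$. Q.E.D.

## 3. EXISTENCE AND UNIQUENESS

Until Theorem 3.8 we assume that $A$ is nonsingular and $X\neq\emptyset$. We first show that (Piv) forces local uniqueness. We then study sequences of solutions which tend to infinity.

### 3.1. Local Properties

We shall compare (Piv) with two further conditions.

**(Ind)** *Every $z\in Z$ is an isolated zero of $h_z$ and has positive index.*

**(Loc)** *$Z^+\ne\emptyset$, and every $z\in Z$ has a neighborhood which, for every $q\in\mathbb R^n$, contains at most one point of $S(q)$.*

**Proposition 3.1.** *(Piv) implies (Ind).*

**Proof.** We use induction on the codimension of $F=F_z$. If $F=K$, then $h_z(u)=u-z$ and the index is one.

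Otherwise, let the pivot to $F'$ be positive. In the present variables,
$$\Gamma=\{u\ne z:\ g(u)\in F',\ P_F(u-z)=0\}.$$
Choose a ball $\Omega$ centered at $z$ so small that Lemma 2.2 applies on $\overline\Omega$, and that every $u\in\Gamma\cap\overline\Omega$ has $F_u=F'$ and $e^T(u-z)>0$.

For small $t\le0$, the lemma gives $S(q(t))\cap\overline\Omega=\{z\}$. Taking $t<0$ and using (4), we see that $z$ is an isolated zero of $h_z$. By homotopy invariance its index equals $\deg(H_{q(0)},\Omega)$. It therefore also equals $\deg(H_{q(t)},\Omega)$ for all small $t>0$.

For such $t$, the solutions in $\overline\Omega$ are exactly the points $u\in\Gamma\cap\overline\Omega$ with $e^T(u-z)=t$. They are nondegenerate and have $F_u=F'$. By (4) and the induction hypothesis, they are isolated and have positive index. By compactness they are finite in number. Since $z$ is a limit point of $\Gamma$, there are arbitrarily small $t>0$ for which at least one exists. The degree is therefore positive. Q.E.D.

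Condition (Ind) speaks directly only about nondegenerate solutions. The next lemma extends the count to all solutions.

**Lemma 3.2.** *Assume (Ind). Then every $S(q)$ is countable. If $\Omega$ is bounded and open and $S(q)\cap\partial\Omega=\emptyset$, then*
$$\#\big(S(q)\cap\Omega\big)\le\deg(H_q,\Omega). \tag{5}$$
*Moreover, every $z\in S(q)$ is stable: each neighborhood of $z$ meets $S(q')$ for all $q'$ close enough to $q$.*

**Proof.** Put $T(F,w)=\{z\in Z:F_z=F,\ P_Fz=w\}$. If $z$ belongs to this set, then $h_z$ vanishes on all of it. The set is therefore discrete, hence countable. Since $S(q)\subseteq\bigcup_FT(F,P_Fq)$, the first assertion follows.

If $S(q)$ has a degenerate point, then by (K2) $q$ belongs to one of the finitely many sets
$$D(F,F')=\{z-v:\ z\in Z,\ F_z=F,\ v\in N(F')\},\qquad F'\text{ covering }F.$$
These sets are $\sigma$-compact, hence measurable. If $q+te=z-v$ lies in $D(F,F')$, then $z\in T(F,P_Fq)$ and $t=e^T(z-q)$. So every line parallel to $e$ meets $D(F,F')$ in a countable set. By Fubini's theorem, $D(F,F')$ has measure zero.

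Call $q$ *regular* if all points of $S(q)$ are nondegenerate. We have shown that regular vectors are dense. For regular $q$, inequality (5) follows from (4) and (Ind). By perturbation, $\deg(H_q,\Omega)\ge0$ whenever this degree is defined.

Now let $q$ be arbitrary and suppose $z\in S(q)\cap\Omega$. Take $\nu\in\operatorname{ri}N(F_z)$ and a small $\varepsilon>0$. Then $z$ is a nondegenerate point of $S(q-\varepsilon\nu)$, so it has positive index. Hence every regular $q'$ near $q-\varepsilon\nu$ has a solution in $\Omega$, and
$$\deg(H_q,\Omega)=\deg(H_{q'},\Omega)\ge1.$$

Because $S(q)$ is countable, each of its points is the center of arbitrarily small balls whose boundaries miss $S(q)$. The degree on each such ball is at least one, which proves stability. Given $k$ solutions in $\Omega$, enclose them in such balls with disjoint closures contained in $\Omega$. The degree on the rest of $\Omega$ is nonnegative, so $\deg(H_q,\Omega)\ge k$. Q.E.D.

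**Lemma 3.3.** *Assume (Ind). Let $z\in Z$, let $F=F_z$, and let $F'$ be any face covering $F$. Then there are points $u\in Z$ arbitrarily close to $z$ with*
$$F_u=F',\qquad P_F(u-z)=0,\qquad e^T(u-z)>0.$$
*Consequently, for every face $F''\supseteq F$, the point $z$ is a limit of points $u$ with $F_u=F''$. In particular, $Z^+$ is dense in $Z$.*

**Proof.** We use Lemma 2.2. The solution $z\in S(q(0))$ is stable, so for small $t>0$ there is $u\in S(q(t))$ as close to $z$ as we wish. By (c), $u\ne z$. If $F_u=F$, then (a) gives $h_z(u)=0$, which is impossible near $z$. So $F_u=F'$, and (b) gives $e^T(u-z)=t$. The last assertions follow by repeating this along a chain of faces. Q.E.D.

The next lemma is the step at which convexity fixes the value of the degree. Its descent through faces resembles the induction used by Gale and Nikaidô [6] for their theorem on inequalities.

**Lemma 3.4.** *Assume (Ind). Then $S(q)=\{q\}$ for every $q\in Z^+$.*

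**Proof.** Call $(z,v)$ *bad* if $z\in Z$, $0\ne v\in N(F_z)$ and $z-v\in Z^+$. We must show that no bad pair exists. Suppose one does, and choose it with $F=F_z$ of the largest possible dimension. Then $F\ne K$.

We claim that every bad pair $(z,v')$ with this $z$ has $v'\in\operatorname{ri}N(F)$. Otherwise $v'\in N(F')$ for some $F'$ covering $F$. Lemma 3.3 then gives $u$ with $F_u=F'$, so close to $z$ that $u-v'\in Z^+$. The pair $(u,v')$ is bad, contrary to maximality.

Now take any $F'$ covering $F$ and any $u$ as in Lemma 3.3. The vector $z-u$ lies in $\ker P_F$. It does not lie in $N(F)$, because $e^T(z-u)<0$. Hence, for some $\theta\in(0,1)$, the vector
$$v'=(1-\theta)v+\theta(z-u)$$
lies on the relative boundary of $N(F)$. By (3),
$$z-v'=(1-\theta)(z-v)+\theta u\in Z^+.$$
Since $z\notin Z^+$, we have $v'\ne0$. Thus $(z,v')$ is bad, contradicting the claim. Q.E.D.

**Theorem 3.5.** *Let $A$ be nonsingular and $X\ne\emptyset$. Then (Piv), (Ind) and (Loc) are equivalent. When they hold, every pivot is positive, every $z\in S(q)$ is an isolated zero of $H_q$ of index one, and*
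$$S(q)=\{q\}\qquad\text{for every }q\in Z. \tag{6}$$

**Proof.** Proposition 3.1 shows that (Piv) implies (Ind).

*(Ind) implies (Loc).* By Lemma 3.3, $Z^+\ne\emptyset$. Fix $z\in Z$ and a ball $\Omega$ centered at $z$ whose boundary misses $S(z)$. There is a ball $V\subseteq\Omega$ centered at $z$ such that $\deg(H_q,\Omega)$ is defined and constant for $q\in V$. This ball contains a point $q\in Z^+$. By Lemma 3.4 and (4), the constant is one. So (5) shows that $\Omega$ contains at most one point of $S(q)$ for each $q\in V$.

Now let $q$ be arbitrary, and let $u,u'\in S(q)$ lie within distance $\delta$ of $z$. Then $u-u'\in N(F_u)-N(F_{u'})$. Write $u-u'=v-v'$ as in (K4), and put
$$q'=u-v=u'-v'.$$
Both $u$ and $u'$ belong to $S(q')$, and $\|q'-z\|\le(1+2\kappa)\delta$. If $(1+2\kappa)\delta$ is less than the radius of $V$, then $u=u'$.

*(Loc) implies (Ind).* Let $\mathcal M=\{(q,z):z\in S(q)\}$. By (Loc), the index of $H_q$ at $z$ is defined at every point of $\mathcal M$. It is locally constant on $\mathcal M$. Indeed, it equals the degree on a small ball around $z$, this degree is unchanged when $q$ moves slightly, and the ball never contains two solutions.

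The set $\mathcal M$ is connected, because each $(q,z)$ is joined by a segment in $\mathcal M$ to the point $(z,z)$ of the convex set $\{(u,u):u\in Z\}$. The index is one at $(z,z)$ when $z\in Z^+$. So it is one everywhere, and (4) gives (Ind).

*(Loc) implies that every pivot is positive.* We may now use (Ind) as well. Let $F'$ cover $F=F_z$. By Lemma 3.3, $z$ is a limit point of $\Gamma$. Let $u\in\Gamma$ be close to $z$. Then $g(u)\notin F$, since otherwise $h_z(u)=0$.

Suppose that $e^T(u-z)\le0$. Take $\nu\in\operatorname{ri}N(F')$ and put $q=u-s\nu$ with $s>0$. Then $u\in S(q)$. For large $s$, (K2) gives
$$z-q=s\big(\nu+(z-u)/s\big)\in N(F).$$
So $z\in S(q)$ too, contradicting (Loc).

Finally we prove (6). Suppose that $q\in Z$ and $z\in S(q)$ with $z\ne q$. For $0<\theta<1$, the point $q'=z+\theta(q-z)$ lies in $Z$, and both $z$ and $q'$ belong to $S(q')$. For small $\theta$ this contradicts (Loc). Q.E.D.

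### 3.2. Global Unique Solvability

We next show that an unbounded sequence of solutions eventually lies arbitrarily deep inside one normal cone.

**Lemma 3.6.** *Let $z^k\in S(q^k)$, with $\{q^k\}$ bounded and $\|z^k\|\to\infty$. After passing to a subsequence, there are a face $F\ne K$ and a convergent sequence $\{w^k\}$ such that $g(z^k)\in F$, $P_Fz^k=P_Fw^k$, and the following holds. For every bounded sequence $\{d^k\}$ in $\ker P_F$,*
$$z^k-w^k-d^k\in\operatorname{ri}N(F)\qquad\text{for all large }k. \tag{7}$$

**Proof.** We may suppose that $F_{z^k}$ is constant and that $\{q^k\}$ converges. Write
$$z^k-q^k=\sum_r\lambda_r^ka_r,\qquad\lambda_r^k\ge0,$$
where the sum runs over the active constraints. We may also suppose that each $\lambda_r^k$ either converges or tends to $+\infty$. The set $J$ of indices of the second kind is nonempty. Put
$$F=\{y\in K:\ a_r^Ty=\beta_r\text{ for }r\in J\},\qquad \nu=\sum_{r\in J}a_r,\qquad w^k=q^k+\sum_{r\notin J}\lambda_r^ka_r.$$
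Then $g(z^k)\in F$, and $\nu\in\operatorname{ri}N(F)$ by (K1). With $s_k=\min_{r\in J}\lambda_r^k$, we have $z^k-w^k-s_k\nu\in N(F)$. Since $s_k\to\infty$, the vector $s_k\nu-d^k$ lies in $\operatorname{ri}N(F)$ for large $k$. Adding the two vectors gives (7). Q.E.D.

For a face $F$, define the convex set
$$X^F=\{x:\ a_r^Tf(x)\ge\beta_r\text{ for all }r\text{ active on }F\}.$$

**Proposition 3.7.** *Let $A$ be nonsingular, let $X\neq\emptyset$, and assume (Piv). Then $S$ maps bounded sets to bounded sets under any one of the following conditions.*

*(i) Every $\Sigma(F)$ is closed.*

*(ii) The mapping $m$ is of polynomial type.*

*(iii) For each face $F\ne K$, the matrix $P_FA$ maps $X^F$ onto the range of $P_F$.*

**Proof.** Suppose not, and take $F$, $z^k$ and $w^k\to w$ as in Lemma 3.6. Since $F\ne K$ and $N(F)$ contains no line, $0\notin\operatorname{ri}N(F)$. In each case we contradict (6).

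(i) We have $-\Sigma(F)=\{z-v:g(z)\in F,\ v\in N(F)\}$. For fixed $d\in\ker P_F$, (7) shows that $w^k+d\in-\Sigma(F)$ for large $k$. By closedness,
$$w+\ker P_F\subseteq-\Sigma(F).$$
In particular $w=y-v$ with $g(y)\in F$ and $v\in N(F)$. Take $\nu\in\operatorname{ri}N(F)$. The point $y+\nu=w+v+\nu$ also lies in $-\Sigma(F)$, so $y+\nu=y'-v'$ with $g(y')\in F$ and $v'\in N(F)$. Then $y'-y=\nu+v'\in\operatorname{ri}N(F)$. Thus $y\in Z$, $y'\in S(y)$ and $y'\ne y$.

(ii) The sequence $\{P_Fz^k\}$ is bounded. Lemma 2.1, applied to $Z$, gives a bounded sequence $u^k\in Z$ with $P_Fu^k=P_Fz^k$. Taking $d^k=u^k-w^k$ in (7), we find $z^k-u^k\in\operatorname{ri}N(F)$ for large $k$. Thus $z^k\in S(u^k)$ and $z^k\ne u^k$.

(iii) By Lemma 3.3, choose $\tilde z^k\in Z$ with $\|\tilde z^k-z^k\|\le1$ and $F_{\tilde z^k}=F$. The points $P_F\tilde z^k$ lie in a fixed polytope in the range of $P_F$. Lift its vertices to the convex set $AX^F$ and take convex combinations. This gives a bounded sequence $u^k\in AX^F$ with $P_Fu^k=P_F\tilde z^k$.

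With $d^k=(z^k-\tilde z^k)+(u^k-w^k)$, formula (7) gives $\tilde z^k-u^k\in\operatorname{ri}N(F)$ for large $k$. Fix such a $k$ and put $q=\tilde z^k+\theta(u^k-\tilde z^k)$ with $\theta>0$ small. The constraints active on $F$ hold at $q$ by concavity, and the others hold by continuity. Thus $q\in Z$, $\tilde z^k\in S(q)$ and $\tilde z^k\ne q$. Q.E.D.

For problem (1), condition (iii) is a matter of convex feasibility. It says that, for each nonempty index set $\alpha$ with complement $\bar\alpha$ and each $b$, the system $x_\alpha\ge m_\alpha(x)$, $(Ax+b)_{\bar\alpha}=0$ has a solution.

We now drop the standing assumptions on $A$ and $X$ and state the main result.

**Theorem 3.8.** *Let $K$ be a polyhedron with nonempty interior, and let $m$ be convex relative to $K$. Problem (2) has exactly one solution for every $b\in\mathbb R^n$ if and only if*

*(a) $A$ is nonsingular and $X\ne\emptyset$;*

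*(b) at every $x\in X$ with $F(x)\ne K$, at least one pivot is positive; and*

*(c) every complementary cone $\Sigma(F)$ is closed.*

*In that case the solution depends continuously on $b$. If $m$ is of polynomial type, or if condition (iii) of Proposition 3.7 holds, then (a) and (b) alone are necessary and sufficient.*

**Proof.** Assume (a), (b) and one of the conditions of Proposition 3.7. Let $V$ be any ball meeting $Z^+$. The sets $S(q)$ with $q\in V$ lie in one open ball $\Omega$, so $\deg(H_q,\Omega)$ is constant on $V$. By Theorem 3.5 this degree is the number of solutions, and by (6) that number is one for $q\in V\cap Z^+$. Since $V$ may be taken arbitrarily large, the problem is uniquely solvable for all $b$.

Conversely, assume unique solvability. Then $X\ne\emptyset$. We claim that $f(x^0)\in\operatorname{int}K$ for some $x^0$.

If not, there is an $r$ with $a_r^Tf=\beta_r$ on all of $X$. Otherwise we could choose, for each constraint, a point of $X$ satisfying it strictly, and average these points. Let $x$ be the solution for $b=0$, and let $y$ be the solution for $b=-ta_r$, where $t>0$. Since $a_r\in N(F(y))$, we have
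$$Ay=(Ay-ta_r)+ta_r\in N(F(y)).$$
So $y$ also solves the problem for $b=0$, and $y=x$. Hence $Ax-ta_r\in N(F(x))$ for every $t>0$. Dividing by $t$ and letting $t\to\infty$, we find that $N(F(x))$ contains $-a_r$ as well as $a_r$. This contradicts (K1) and proves the claim.

If $Ad=0$, then $x^0+td$ is a solution for $b=-Ax^0$ whenever $|t|$ is small. So $d=0$, and (a) holds. Condition (Loc) now holds, and Theorem 3.5 gives (b). By the stability assertion of Lemma 3.2, the unique solution $x(b)$ is continuous. Therefore
$$\Sigma(F)=\{b:\ f(x(b))\in F,\ Ax(b)+b\in N(F)\}$$
is closed. Q.E.D.

## 4. DETERMINANTAL CONDITIONS

### 4.1. A Test for Positive Pivots

Let $\partial_Bm(x)$ be the set of all limits of Jacobians $m'(x^k)$, where $x^k\to x$ through points of differentiability. Put
$$M(F,E)=Q_F(I-E)+P_FA.$$
For problem (1), let $\alpha$ be the set of indices active on $F$. Then $M(F,E)$ takes its rows in $\alpha$ from $I-E$ and its other rows from $A$, and we denote it by $M_\alpha(E)$. Consider the condition

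**(Det)** *$\det A\cdot\det M(F(x),E)>0$ for every $x\in X$ and every $E\in\partial_Bm(x)$.*

Only feasible points occur here, and each is tested on its own face only. No convex combinations of limiting Jacobians are taken. In contrast with the inverse function theorems of [7, 13], no hypothesis on the index is added.

**Proposition 4.1.** *Let $A$ be nonsingular and $X\ne\emptyset$. Then (Det) implies (Piv). The converse holds in each of the following cases.*

*(a) The mapping $m$ is affine.*

*(b) $K=\mathbb R^n_+$, each $f_i$ is the minimum of finitely many affine functions, and at each point of $X$ those of all these affine functions which vanish have linearly independent gradients.*

**Proof.** By Theorem 3.5 we may replace (Piv) by (Ind). Let $z\in Z$ and $F=F_z$. Condition (Det) at this point says that $\det(Q_FW+P_F)>0$ for all $W\in\partial_Bg(z)$.

Suppose that $h_z(u^k)=0$ with $z\ne u^k\to z$. Along a subsequence, $d^k=(u^k-z)/\|u^k-z\|$ tends to a unit vector $d$, and matrices $W^k\in\partial_Bg(u^k)$ tend to some $W\in\partial_Bg(z)$.

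Let $r$ be active on $F$. The concave function $a_r^Tg$ has the same value at $u^k$ and at $z$. It has supergradients $a_r^TW^k$ and $a_r^TW$ at these points. Hence
$$a_r^TW^kd^k\le0\le a_r^TWd^k,$$
and in the limit $a_r^TWd=0$. Thus $Q_FWd=0$. Also $P_Fd=0$, which contradicts the nonsingularity of $Q_FW+P_F$. So $z$ is an isolated zero of $h_z$.

Choose a ball $\Omega$ around $z$ whose closure contains no other zero, and on which $\det h_z'>0$ wherever $g$ is differentiable. Each such point $u$ is an isolated preimage of $h_z(u)$, of index one. In particular, $h_z(\Omega)$ has interior points arbitrarily near $0$.

By Rademacher's theorem, the points where $g$ is not differentiable form a null set, and the image of this set under the locally Lipschitz mapping $h_z$ is null. So there are values $y\in h_z(\Omega)$ arbitrarily near $0$ all of whose preimages in $\Omega$ have index one. Therefore $\deg(h_z,\Omega)=\deg(h_z-y,\Omega)\ge1$.

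For the converse in case (a), $h_z$ is affine with matrix $M(F,E)A^{-1}$. Condition (Ind) says exactly that this matrix has positive determinant.

In case (b), let $x\in X$ and $E\in\partial_Bm(x)$. For each active $i$, the $i$-th row of $I-E$ is the gradient of an affine piece of $f_i$ which vanishes at $x$. By linear independence, there is a nearby point $x'$ at which these selected pieces vanish and all other pieces are positive. Then $F(x')=F(x)$, and $h_{Ax'}$ is affine near $Ax'$ with matrix $M(F(x),E)A^{-1}$. Again (Ind) gives the required sign. Q.E.D.

**Corollary 4.2.** *Let $m$ be convex relative to $K$ and of polynomial type. If $X\ne\emptyset$ and (Det) holds, then (2) has exactly one solution for every $b$. In cases (a) and (b) of Proposition 4.1, these conditions are also necessary.*

**Proof.** Combine Proposition 4.1 with Theorem 3.8. Q.E.D.

For $m=0$, condition (Det) says that the determinants $\det(Q_F+P_FA)$, taken over all faces, have one nonzero sign. This is Robinson's criterion [16]. Case (b) gives a finite exact criterion for nondegenerate generalized linear complementarity problems, in which only those selections of pieces that vanish together at a point of $X$ need to be tested.

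### 4.2. The Mapping G

Let $K=\mathbb R^n_+$, and let $A=B-C$ with $B$ a P-matrix. Following [12], define $G_b(x)=x-y$, where $y$ is the unique solution of the linear complementarity problem
$$By+b-Cx\ge0,\qquad y\ge m(x),\qquad (By+b-Cx)^T(y-m(x))=0.$$
The mapping $G_b$ is continuous, because the solution of a linear complementarity problem with a P-matrix depends continuously on the constant terms. Substituting $y=x-c$ shows that
$$G_b(x)=c\iff x\text{ solves ICP}(A,\,b-Bc,\,m+c). \tag{8}$$

**Corollary 4.3.** *Let $m$ be convex and let $B$ be a P-matrix. Then $G_b$ is a homeomorphism of $\mathbb R^n$ for every $b$ if and only if $(A,m+c)$ satisfies the conditions of Theorem 3.8 for every $c$. This is the case if $m$ is of polynomial type and*
$$\det A\cdot\det M_\alpha(E)>0\qquad\text{for all }\alpha,\ \text{all }x\in\mathbb R^n\text{ and all }E\in\partial_Bm(x). \tag{9}$$

**Proof.** The first assertion follows from (8), Theorem 3.8 and invariance of domain.

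For the second, (9) gives (Det) for every $m+c$. By Corollary 4.2, it remains to show that
$$Y=\{c:\ f(x)\ge c\text{ for some }x\}$$
is all of $\mathbb R^n$. This set is nonempty. It is open, because for $c\in Y$ condition (Loc) supplies a point with $f(x)>c$. It is closed by Lemma 2.1, being a projection of $\{(x,c):f(x)\ge c\}$. Q.E.D.

We now explain how Theorem 3.9 of [12] is recovered. Let $E$ be any subgradient matrix of $m$; limiting Jacobians are among these. Let $W_\alpha$ be the matrix whose rows in $\alpha$ and in $\bar\alpha$ are, respectively,
$$(I-E)_\alpha\qquad\text{and}\qquad (B_{\bar\alpha\bar\alpha})^{-1}\big[A_{\bar\alpha}-B_{\bar\alpha\alpha}(I-E)_\alpha\big].$$
The family assumed nonsingular in (14a) contains the segment from $W_\alpha$ to $W_{\alpha\cup\{i\}}$ for each $i\notin\alpha$. To see this, take $\alpha_1=\alpha$, $\alpha_3=\{i\}$ and scalar weights in formula (11) of [12]. Hence all the numbers
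$$\det W_\alpha=\det M_\alpha(E)/\det B_{\bar\alpha\bar\alpha}$$
have the same nonzero sign. Since $M_\emptyset(E)=A$, hypothesis (14a) implies (9).

Hypothesis (14b) is the norm-coerciveness of the mappings $x\mapsto Q_Ff(x)+P_FAx$. If $v^k-Ax^k$ is a convergent sequence in $\Sigma(F)$, then this mapping is bounded on $\{x^k\}$. So $\{x^k\}$ is bounded, and $\Sigma(F)$ is closed. Finally, $f$ is a local homeomorphism by (14a) and Clarke's theorem [3]. It is norm-coercive by (14b), hence onto, so $X\neq\emptyset$.

The same arguments apply to each $m+c$. Thus Corollary 4.3 contains Pang's theorem, extends it to all splittings in which $B$ is a P-matrix, and shows that (14b) is redundant for convex $m$ of polynomial type.

**Remark.** When $m$ is a single polynomial mapping, the redundancy of (14b) can also be deduced from [6] and the surjectivity of injective polynomial mappings [2]. That argument uses (9) on all of $\mathbb R^n$, so it does not give Corollary 4.2.

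### 4.3. Examples

In each example $A=I$ and $K=\mathbb R^n_+$, and $m$ is specified through $f$.

**Example 4.4 (unique solvability although $G$ is not injective).** Let
$$f_1=x_1-x_2,\qquad f_2=x_1+x_2-(x_1-x_2)^2.$$
Then $m$ is a convex polynomial mapping and $0\in X$. The determinants for the active sets $\{1\}$, $\{2\}$ and $\{1,2\}$ are $1$, $1+2(x_1-x_2)$ and $2$. All are positive on $X$. By Corollary 4.2, problem (1) is uniquely solvable for every $b$.

However, for $c=(-1,0)$, both $(0,0)$ and $(0,1)$ solve ICP$(I,0,m+c)$. By (8), $G_b$ is not injective for $b=Bc$, whichever splitting is used. The leading terms of $f$ vanish at $(1,1)$, so the condition on leading terms used in [8] fails too.

**Example 4.5 (closedness cannot be omitted).** Let $\varphi(t)=\sqrt{1+t^2}-t$, a positive convex function with $\varphi'<0$. Put
$$f_1=\min(x_1,\ x_1+2x_2-3),\qquad f_2=\min(x_2,\ 2x_1+x_2-3),\qquad f_3=x_1+x_2-2-\varphi(x_3).$$
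On $X$ we have $x_1+x_2>2$. So $f_1=f_2=0$ occurs on $X$ only when $(x_1,x_2)$ is $(0,3)$ or $(3,0)$. Every determinant in (Det) equals $1$ or $-\varphi'(x_3)$. Thus (a) and (b) of Theorem 3.8 hold.

For $b=(0,0,-1)$, both $(0,3,1)$ and $(3,0,1)$ are solutions. For $b=(-1,-1,0)$ there is none. Indeed, a solution would have $x_1,x_2\ge1$ and $x_i>1$ for some $i\in\{1,2\}$, and then $f_i>0$, violating complementarity. So both existence and uniqueness may fail without (c). In particular, "polynomial type" cannot be weakened to "semialgebraic".

**Example 4.6 (convexity cannot be omitted).** Let $\psi_1=x_1-1-x_2^2$ and $\psi_2=x_2-1-x_1^2$, so that $\psi_1+\psi_2\le-3/2$. Put
$$f_1=\max(\psi_1,\ \psi_2+\tfrac12),\qquad f_2=\max(\psi_2,\ \psi_1+\tfrac12).$$
Then $X$ is the disjoint union of the sets $\{\psi_i\ge0\}$. Near the $i$-th set, $f_i=\psi_i$ and the other component of $f$ is positive. Conditions (a), (b) and (c) of Theorem 3.8 all hold. Nevertheless each of the two sets contains one solution for every $b$, so the problem always has exactly two.
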